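# Risk Aversion Can Make Learning Easier: Minimax CVaR Regret under a Density Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Reinforcement Learning (RL) with the Conditional Value at Risk (CVaR) objective at risk tolerance $\tau$, in tabular Markov Decision Processes (MDPs) whose returns have a density bounded below by $p$. With $S$ states, $A$ actions and $K$ episodes, the best known regret for this class is $\widetilde O(\sqrt{SAK/\tau})$, which matches a lower bound for unrestricted MDPs. We show that the minimax rate of the class is in fact $\widetilde\Theta(\sqrt{\tau SAK}/p)$ for $\tau\le p$ and large $K$, so it *decreases* with risk aversion. For acyclic MDPs, we determine the minimax rate up to logarithms for every $\tau$, every $K\ge SA$ and every concave bound on the width of the lower tail. One algorithm attains all these rates without knowing the bound. At $\tau=0$, the minimax regret under a density lower bound stays bounded as $K\to\infty$, and its limit is $\Theta(S^2A/p)$.

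## 1 Introduction

Risk-sensitive RL judges a policy by its bad episodes. A standard criterion is CVaR. If a return $Z$ has quantile function $F^\dagger$, then for $\tau\in(0,1]$,

$$\mathrm{CVaR}_\tau(Z)=\frac1\tau\int_0^\tau F^\dagger(u)\,du=\max_b\big\{b-\tau^{-1}\mathbb E(b-Z)^+\big\},\tag{1}$$

and the maximum is attained at $b=F^\dagger(\tau)$ (Rockafellar & Uryasev, 2000; Acerbi & Tasche, 2002). The case $\tau=1$ is the mean. The limit $\tau=0$ is the essential infimum.

Wang, Kallus & Sun (2023) proved a regret lower bound of $\Omega(\sqrt{SAK/\tau})$ for CVaR RL. They matched it under the assumption that returns have a density bounded below, and concluded that their algorithm is minimax-optimal under that assumption. Their lower bound, however, uses Bernoulli returns, which have no density. Later work treated the assumption as an obstacle, and Chen (2026) removed it. We ask the opposite question: **what is the best possible regret when the assumption holds?**

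Two effects compete as $\tau$ decreases. Only a $\tau$-fraction of episodes falls in the tail, which makes learning harder. But a density of at least $p$ confines that tail to a window of width $\tau/p$, which lowers the stakes. Rescaling the window suggests the rate $(\tau/p)\sqrt{SAK/\tau}$. We prove that this rate is optimal and can be attained even when the window's width is unknown and its location depends on the policy. We also cover $K<SA/\tau$, where there are too few episodes to sample every tail.

Suppose the lowest $u$-fraction of each deterministic policy's returns lies in a window of width $\omega(u)$, with $\omega$ concave. For acyclic MDPs, we show that the minimax regret is, up to logarithms,

$$\Phi=\omega(\tau_K)\sqrt{SAK/\tau_K},\qquad \tau_K=\max\{\tau,\,SA/K\}.\tag{2}$$

| Lower tail | $\tau\ge SA/K$ | $\tau\le SA/K$ |
|---|---|---|
| Unrestricted | $\sqrt{SAK/\tau}$ | $K$ |
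| Density at least $p\ge\tau_K$ | $\sqrt{\tau SAK}/p$ | $SA/p$ |
| $\omega(u)=u^{1/\alpha}$, $\alpha\ge1$ | $\tau^{1/\alpha-1/2}\sqrt{SAK}$ | $(SA)^{1/\alpha}K^{1-1/\alpha}$ |

In the last row, risk aversion helps when $\alpha<2$ and hurts when $\alpha>2$.

The upper bounds follow from a guarantee that assumes nothing about the tails. After trimming a total probability mass of $\widetilde O(\sqrt{\tau SAK}+SA)$ from its $K$ return distributions, our learner is optimal to within $1/K$ in every episode.

For MDPs with cycles, the same algorithm has regret $\widetilde O((\sqrt{\tau SAK}+S^2A)/p)$ under the density bound. This improves the leading term of Wang et al. (2023) and Chen (2026) by a factor of $p/\tau$, and it removes $1/\tau$ from their lower-order terms. Finally, at $\tau=0$ we prove matching bounds of order $S^2A/p$, with no logarithms.

### 1.1 Related Literature

**Regret bounds for CVaR RL:** Bastani et al. (2022) gave the first regret bounds. The closest works to ours are Wang et al. (2023), whose model and discretization we use, and Chen (2026). Chen's bound, $\widetilde O(\sqrt{SAK/\tau}+(SAHK^{1/4}+S^2AH)/\tau)$ for horizon $H$, holds without a density. Wang et al. (2025) also use a density lower bound to reach the $\tau^{-1/2}$ rate. We know of no earlier lower bound within the density class, and of no upper bound for it that improves as $\tau$ decreases.

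**Worst-case objectives:** Galichet et al. (2013) analyze a bandit algorithm for the essential infimum under a linear lower bound on the mass near it. This is our condition $\omega_p$ below, and they obtain logarithmic regret. Du et al. (2023) introduce Worst Path RL and prove constant regret, with a constant that depends on the smallest transition and visitation probabilities. Section 5 uses their algorithm and removes this dependence under the tail condition.

**Trimming:** Trimmed CVaR is the robust risk measure of Cont et al. (2010). Szörényi et al. (2015) measure suboptimality by a shift in quantile level in bandits. Tamkin et al. (2019) obtain optimism by shifting an empirical distribution function.

**Techniques:** Optimism over a divergence ball appears in Filippi et al. (2010). Doubling batches, with a union bound over their completion order, are due to Zhang et al. (2024). The total variance arguments follow Azar et al. (2017) and Zhang et al. (2021). Other tools are credited where they are used.

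## 2 Problem Setup

An MDP has state space $\mathcal S$ of size $S$, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Action $a$ in state $s$ independently produces a reward from a known law $R(s,a)$ on $[0,1]$ and a next state from an unknown law $P(s,a)$. The return $Z=\sum_{h=1}^H r_h$ lies in $[0,1]$ almost surely under every history-dependent policy.

Let $F_\pi^\dagger$ be the quantile function of the return of $\pi$. We set $F_\pi^\dagger(0)=\operatorname{ess\,inf}Z=\mathrm{CVaR}_0(\pi)$, and $F_\pi^\dagger(u)=1$ for $u>1$. A learner playing $\pi^1,\dots,\pi^K$ has

$$\mathrm{Regret}_\tau(K)=\sum_{k=1}^K\big(\mathrm{CVaR}^\star_\tau-\mathrm{CVaR}_\tau(\pi^k)\big),\qquad \mathrm{CVaR}^\star_\tau=\sup_\pi \mathrm{CVaR}_\tau(\pi).$$

**Definition 2.1.** A *tail profile* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. An MDP *has profile* $\omega$ if every deterministic history-dependent policy satisfies
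$$F_\pi^\dagger(u)-F_\pi^\dagger(0)\le\omega(u)\qquad\text{for all }u\ge0.$$

Concavity implies that $\omega(u)/u$ is nonincreasing and that $\omega(u)\ge u$ on $[0,1]$. The profile $\omega\equiv1$ imposes no restriction.

For $p\in(0,1]$, let $\omega_p(u)=\min\{1,u/p\}$. This profile says that $\Pr_\pi(Z\le F_\pi^\dagger(0)+t)\ge pt$ for $t\in[0,1]$. It follows from either of two density conditions.

- **(D1)** The return of every deterministic policy has density at least $p$ on $[0,1]$.
- **(D2)** The return of every deterministic policy is supported on an interval, which may depend on the policy, and has density at least $p$ there.

Assumption 5.4 of Wang et al. (2023), as used in their proof, is (D1) for policies that depend only on the step, the state and the accumulated reward. This also implies profile $\omega_p$, because by backward induction such a policy minimizes $\Pr(Z\le t)$.

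An MDP is *acyclic* if its states can be ordered so that every transition leads to a later state, except that the last state is absorbing and pays zero. The learner need not know the order. Any MDP becomes acyclic, with $SH+1$ states, when the step is appended to the state.

**Notation:** $L=4\log(2SAHK/\delta)$, where $\delta\in(0,1)$ is the failure probability. We write $Qf=\sum_sQ(s)f(s)$. The letters $c,C$ denote positive universal constants. Taking $\delta=1/K$ turns our high-probability bounds into bounds in expectation.

## 3 Lower Bounds

We first show that (2) cannot be improved.

**Theorem 3.1.** Let $S\ge4$, $A\ge2$, $H\ge1+\log_2S$, $K\ge SA$ and $\tau\in[0,1]$. For every profile $\omega$ and every learner, some acyclic MDP with profile $\omega$ has
$$\mathbb E\,\mathrm{Regret}_\tau(K)\ge c\,\Phi .$$
If $\omega=\omega_p$, this MDP satisfies (D2). If also $p\le1/2$ and $\tau K\ge SA$, it can be chosen to satisfy (D1).

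*Proof sketch.* A tree leads to $\Theta(SA)$ arms, each of which ends in a good or a bad state. The bad state has probability of order $\tau_K$, and the profile allows its reward to be lower by order $\omega(\tau_K)$. One hidden arm reaches the bad state less often. See Appendix B.1.

At $\tau=0$, $\omega=\omega_p$ and large $K$, this bound is of order $SA/p$. An MDP can be harder than that.

**Theorem 3.2.** Let $A\ge2$, $H\ge2\log_2S$ and $p\in(0,1]$, and let $1\le J\le S/12$ be an integer. If $K\ge SA(64J)^J/p$, then for every learner some acyclic MDP satisfying (D2) has
$$\mathbb E\,\mathrm{Regret}_0(K)\ge\frac{SAJ}{204\,p}.$$

*Proof sketch.* The same $\Theta(SA)$ arms must be tested at $J$ levels of precision. They can be reached by $J$ routes, and cheaper routes reach them less often. Testing at precision $j$ through a route cheaper than the $j$th takes too long. The learner therefore pays order $SA/p$ at every level. See Appendix B.2.

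## 4 Risk Sensitive RL with Hellinger Optimism

### 4.1 Augmented MDP and the Hellinger Backup

We track a budget as in Bäuerle & Ott (2011), and round rewards up as in Bastani et al. (2022) and Wang et al. (2023). Let $\eta=1/(HK)$, $\mathcal G=\{0,\eta,\dots,1\}$ and $\tilde r=\eta\lceil r/\eta\rceil$. The rounded return $\widetilde Z=\sum_h\tilde r_h$ satisfies $Z\le\widetilde Z\le Z+1/K$. A budget $b_1\in\mathcal G$ evolves by $b_{h+1}=(b_h-\tilde r_h)^+$, so $b_{H+1}=(b_1-\widetilde Z)^+$.

For a function $V$ on $\mathcal S\times\mathcal G$, define a function of the next state by
$$V[s,a,b](s')=\mathbb E_{r\sim R(s,a)}V\big(s',(b-\tilde r)^+\big).$$
The least expected shortfall satisfies $V^\star_{H+1}(s,b)=b$ and
$$V^\star_h(s,b)=\min_aP(s,a)V^\star_{h+1}[s,a,b].$$

For a probability vector $P$ and a sub-probability vector $Q$, let $\mathsf h^2(P,Q)=1-\sum_s\sqrt{P(s)Q(s)}$. For $f\ge0$, define the optimistic expectation
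$$\mathcal L_d(P,f)=\min\{Qf:\ Q\text{ a sub-probability vector},\ \mathsf h^2(P,Q)\le d\}.$$
This is a convex program in $\sqrt Q$. It scales linearly with $f$, so it needs no advance knowledge of how small the shortfalls are.

### 4.2 Hellinger-VI

Split the successive next-state samples of each pair $(s,a)$ into consecutive *batches* of sizes $1,2,4,\dots$. The *current batch* of a pair is the last one completed before the episode begins.

> **Algorithm 1 (Hellinger-VI).** Input: $\tau\in(0,1]$, $K$, $\delta$. In each episode:
>
> 1. For each pair with a current batch, let $n(s,a)$ be its size and $\widehat P(s,a)$ its empirical distribution.
> 2. Set $\widehat V_{H+1}(s,b)=b$. For $h=H,\dots,1$, compute
> $$\widehat U_h(s,b,a)=\mathcal L_{L/n(s,a)}\big(\widehat P(s,a),\widehat V_{h+1}[s,a,b]\big),\qquad \widehat V_h(s,b)=\min_a\widehat U_h(s,b,a),$$
> with $\widehat U_h(s,b,a)=0$ if the pair has no current batch.
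> 3. Choose $\widehat b\in\arg\max_{b\in\mathcal G}\{b-\tau^{-1}\widehat V_1(s_1,b)\}$.
> 4. Starting from $b_1=\widehat b$, play $a_h\in\arg\min_a\widehat U_h(s_h,b_h,a)$, breaking ties by a fixed rule.

The algorithm is given neither $p$ nor $\omega$.

### 4.3 The Trimming Guarantee

For $\theta\ge0$, let
$$\mathrm{CVaR}_{\tau,\theta}(\pi)=\frac1\tau\int_\theta^{\theta+\tau}F_\pi^\dagger(u)\,du .$$
This is the CVaR after the lowest $\theta$ of the probability mass is moved to the return $1$.

**Theorem 4.1.** In any acyclic MDP, with probability at least $1-\delta$, there are $\theta_1,\dots,\theta_K\ge0$ such that the policies of Hellinger-VI satisfy
$$\mathrm{CVaR}_{\tau,\theta_k}(\pi^k)\ge\mathrm{CVaR}^\star_\tau-\frac1K\quad\text{for all }k,\qquad\sum_{k=1}^K\theta_k\le34L\sqrt{\tau SAK}+288SAL^2 .$$

*Proof sketch.* We show that $\pi^k$ attains its optimistic value under a reweighting of its true trajectory law. The reweighting costs $\varepsilon_k$ in a squared Hellinger sense, and $\sum_k\varepsilon_k=\widetilde O(SA)$. It removes at most $O(\sqrt{\tau\varepsilon_k}+\varepsilon_k)$ of mass from an event of probability about $\tau$. See Appendix C.2.

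The tail profile enters only when trimmed mass is converted into regret.

**Corollary 4.2.** In an acyclic MDP with profile $\omega$, if $K\ge SA$, then with probability at least $1-\delta$,
$$\mathrm{Regret}_\tau(K)\le645L^2\Phi.$$

*Proof.* Cancelling the common part of the two integrals gives
$$\mathrm{CVaR}_{\tau,\theta}(\pi)-\mathrm{CVaR}_\tau(\pi)\le\frac{\min\{\tau,\theta\}}{\tau}\,\omega(\tau+\theta)\le\omega(\tau_K)\min\Big\{1,\frac\theta\tau\Big\}\Big(1+\frac\theta{\tau_K}\Big).$$
Theorem 4.1 gives $\sum_k\theta_k\le322L^2\sqrt{\tau_KSAK}$. If $\tau_K=\tau$, the right side is at most $2\omega(\tau)\theta/\tau$, and these terms sum to at most $644L^2\Phi$. If $\tau_K=SA/K$, then $\Phi=K\omega(\tau_K)$ and they sum to at most $323L^2\Phi$. Rounding adds $1\le\Phi$. ∎

For $\tau=0$, run the algorithm at level $SA/K$. This adds at most $K\omega(SA/K)=\Phi$ to the regret. Together with Theorem 3.1, this proves that (2) is the minimax rate for acyclic MDPs up to a factor $O(L^2)$.

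### 4.4 MDPs with Cycles

Unrolling a general MDP replaces $S$ by about $SH$. A second analysis avoids this factor of $H$.

**Theorem 4.3.** In any MDP with profile $\omega$, with probability at least $1-\delta$, Hellinger-VI satisfies
$$\mathrm{Regret}_\tau(K)\le C\,\frac{\omega(\tau)}{\tau}\Big(L\sqrt{\tau SAK}+S^2AL^2\Big).$$
For $\omega=\omega_p$, the factor $\omega(\tau)/\tau$ equals $1/\max\{p,\tau\}$.

*Proof sketch.* A cruder reweighting shows that the chosen budget is missed with probability $O(\tau+\varepsilon_k)$, where now $\sum_k\varepsilon_k=\widetilde O(S^2A)$. The profile then bounds every shortfall the policy can incur. We run a total variance argument at that scale. See Appendix C.3.

Theorems 3.1 and 4.3 answer the question of the introduction.

**Corollary 4.4.** Let $S\ge4$, $A\ge2$, $H\ge1+\log_2S$, $p\le1/2$ and $K\ge S^3A/\tau$. Over the MDPs satisfying Assumption 5.4 of Wang et al. (2023) with $p_{\min}=p$, the minimax expected regret is
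$$\widetilde\Theta\Big(\frac{\sqrt{\tau SAK}}{\max\{p,\tau\}}\Big).$$

The rate peaks at $\tau=p$ and falls below the risk-neutral rate $\sqrt{SAK}$ once $\tau<p^2$. The earlier bound $\sqrt{SAK/\tau}$ is tight for this class only when $\tau\gtrsim p$.

**Remark on additive bonuses:** A sharper analysis of Bernstein CVaR-UCBVI (Wang et al., 2023) could not give Theorem 4.3. Take $S=H=1$, $\tau\le1/K$ and $K$ large, and let $\ell$ be that algorithm's logarithmic factor. Let two actions have rewards uniform on $[z,z+\frac12]$, with $z=0$ and $z=\frac12\sqrt{\ell/K}$. After $N$ plays the bonus is $\ell/N$, so for $N\ge4\ell$ the optimistic CVaR of an action is $z+\sqrt{\ell/N}$. The worse action is therefore preferred whenever it has fewer than $K/4$ plays and the other has at least $K/2$. The regret is at least $\sqrt{\ell K}/8$, whereas Theorem 4.3 gives $O(L^2)$.

## 5 Worst Path RL

At $\tau=0$ the logarithms can be removed. We use the optimistic planner of Du et al. (2023). Let $r_{\min}(s,a)$ be the essential infimum of $R(s,a)$, and let $\Gamma(s,a)$ be the set of successors seen so far. In each episode, act greedily for
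$$v_{H+1}=0,\qquad v_h(s)=\max_a\Big\{r_{\min}(s,a)+\min_{s'\in\Gamma(s,a)}v_{h+1}(s')\Big\},\qquad\min\emptyset=+\infty .$$

**Theorem 5.1.** In any MDP with profile $\omega_p$, this learner has $\mathbb E\,\mathrm{Regret}_0(K)\le S^2A/p$ for all $K$ and $H$.

*Proof.* Let $v^\star\le v$ solve the same recursion with the true supports. Fix any policy and any $\gamma>0$. With positive probability, every reward is within $\gamma$ of its infimum and every next state minimizes $v^\star_{h+1}$ over the support. On that event $Z\le v_1^\star(s_1)+H\gamma$. Hence $\mathrm{CVaR}_0^\star\le v_1(s_1)$.

If an episode reveals no new transition $(s,a,s')$, then $Z\ge v_1(s_1)$ almost surely. Let $\Delta_k$ be the regret of episode $k$. Conditionally on the past, the profile gives
$$p\Delta_k\le\Pr(Z<\mathrm{CVaR}_0^\star)\le\Pr(\text{episode }k\text{ reveals a new transition}).$$
At most $S^2A$ episodes reveal a new transition. ∎

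Theorem 3.2 with $J=\lfloor S/12\rfloor$ matches this bound. So for $S\ge12$, $A\ge2$ and $H\ge2\log_2S$, the minimax regret under (D2) is $\Theta(S^2A/p)$ for all large $K$. In particular, some logarithmic factor in Corollary 4.2 is necessary.

A bandit with $SA$ arms is easier by a factor of $S$. Play the arm whose smallest observed reward is largest, trying unplayed arms first (Galichet et al., 2013). An arm with gap $\Delta$ is abandoned after at most $1/(p\Delta)$ plays in expectation, so it costs at most $1/p$.

## 6 Concluding Remarks

A density lower bound reverses the dependence of minimax CVaR regret on $\tau$. More generally, the learner's error amounts to about $\sqrt{\tau SAK}+SA$ episodes' worth of probability, and the lower tail determines what that mass costs.

Conditions imposed on every policy are strong. The proofs of Corollary 4.2 and Theorems 4.3 and 5.1 use the profile only for the policies actually played. Two gaps remain. We have not determined the exact logarithmic factors in (2). For MDPs with cycles and $K<S^3A/\tau$, our upper and lower bounds can differ by polynomial factors in $\min\{S,H\}$.

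# Appendices

## A Concentration and Change of Measure

Complete each sub-probability vector by putting its missing mass on an extra point, where all functions equal zero. Then $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$, so $\mathsf h$ obeys the triangle inequality. Also $\mathrm{KL}\ge2\mathsf h^2$.

The quantity $\mathcal L_d(P,f)$ is nondecreasing in $f$, nonincreasing in $d$, and zero for $d\ge1$. Deleting the mass of $Q$ outside the support of $P$ preserves $\mathsf h(P,Q)$. We therefore always take minimizers supported within the support of $P$, and only the values of $f$ there matter.

**Lemma A.1.** Let $\widehat P$ be the empirical distribution of $n$ independent draws from $P$, and fix $f\ge0$.

1. $\Pr\big(\mathcal L_d(\widehat P,f)>Pf\big)\le(n+1)e^{-2nd}$.
2. If $d'\ge4d$, then $\Pr\big(\mathcal L_d(\widehat P,f)<\mathcal L_{d'}(P,f)\big)\le e^{-nd'/2}$.

Part 1 is an empirical likelihood bound (cf. Agrawal et al., 2021), proved with the polynomial expansion of Cover & Ordentlich (1996). Part 2 uses Csiszár's (1984) argument for convex sets.

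*Proof.* (1) The case $Pf=0$ is trivial, so normalize $Pf=1$. Let $\lambda^*$ maximize $\phi(\lambda)=\widehat P\log(1-\lambda+\lambda f)$ over $[0,1]$, and put $g=1-\lambda^*+\lambda^*f$. Since $\phi(\lambda^*)\ge0$, the function $g$ is positive on the support of $\widehat P$.

The derivatives from $\lambda^*$ toward $0$ and toward $1$ are nonpositive, which gives $\widehat P(1/g)\le1$ and $\widehat P(f/g)\le1$. Thus $Q=\widehat P/g$ is a sub-probability vector with $Qf\le1$. By Jensen's inequality,
$$\mathsf h^2(\widehat P,Q)=1-\widehat Pg^{-1/2}\le\phi(\lambda^*)/2.$$
So the event in question implies $\phi(\lambda^*)>2d$.

Let $e_j$ be the $j$th elementary symmetric polynomial in the $n$ sampled values of $f$. Its mean is $\binom nj$. For every $\lambda\in[0,1]$,
$$e^{n\phi(\lambda)}=\sum_{j=0}^n\lambda^j(1-\lambda)^{n-j}e_j\le\sum_{j=0}^n e_j\Big/\binom nj .$$
The right side has mean $n+1$, and Markov's inequality proves the claim.

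(2) Let $\mu=\mathcal L_{d'}(P,f)$ and $\mathcal C=\{P':\mathcal L_d(P',f)<\mu\}$. This set is convex because $\mathsf h^2$ is jointly convex. For $P'\in\mathcal C$, some $Q$ has $\mathsf h(P',Q)\le\sqrt d$ and $Qf<\mu$. The latter forces $\mathsf h(P,Q)>\sqrt{d'}$. Hence $\mathsf h(P,P')\ge\sqrt{d'}/2$ and $\mathrm{KL}(P'\|P)\ge d'/2$.

Suppose $\Pr(\widehat P\in\mathcal C)>0$, and let $\mathbb P'$ be the law of the sample conditioned on this event. By symmetry, each of its marginals is $\bar P=\mathbb E'\widehat P$, which lies in $\mathcal C$. Therefore
$$-\log\Pr(\widehat P\in\mathcal C)=\mathrm{KL}(\mathbb P'\|P^{\otimes n})\ge n\,\mathrm{KL}(\bar P\|P)\ge nd'/2 .\qquad∎$$

The next lemma is a truncated, one-sided form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021).

**Lemma A.2.** For $h=1,\dots,H$, let $d_h\ge0$ be $\mathcal F_{h-1}$-measurable and $w_h\ge0$ be $\mathcal F_h$-measurable, with
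$$\mathbb E[w_h^2\mid\mathcal F_{h-1}]\le1,\qquad\mathbb E[w_h\mid\mathcal F_{h-1}]\ge1-d_h.$$
Put $W=\prod_hw_h$ and $\varepsilon=\mathbb E\min\{1,\sum_hd_h\}$. Then every event $E$ satisfies
$$\sqrt{\Pr(E)}\le\sqrt{\mathbb E[W^2\mathbf 1_E]}+\sqrt{8\varepsilon}.$$

*Proof.* Let $D_h=\sum_{t\le h}d_t$ and $M_h=\mathbf 1\{D_h\le1\}\prod_{t\le h}w_t$, with $M_0=1$. Then $\mathbb E[M_{h-1}-M_h\mid\mathcal F_{h-1}]\le M_{h-1}c_h$, where
$$c_h=d_h\mathbf 1\{D_h\le1\}+\mathbf 1\{D_{h-1}\le1<D_h\},\qquad\sum_hc_h\le2\min\{1,D_H\}.$$
Let $\sigma$ be the first $h$ with $M_h>2$, or $H$ if there is none. Summing up to $\sigma$ gives $1-\mathbb EM_\sigma\le4\varepsilon$. Since $M_h^2$ is a supermartingale, $\mathbb E(M_\sigma-1)^2\le2-2\mathbb EM_\sigma\le8\varepsilon$.

Either $M_\sigma>2$, or $\sigma=H$ and $M_\sigma\le W$. In both cases $(1-W)^+\le|M_\sigma-1|$. Now take $L^2$ norms in $\mathbf 1_E\le W\mathbf 1_E+(1-W)^+$. ∎

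We also need a standard variance bound (cf. Wang et al., 2024).

**Lemma A.3.** If $\mathsf h^2(P,Q)\le d$ and $0\le f\le\beta$ on both supports, then $|Pf-Qf|\le\sqrt{8d\operatorname{Var}_Pf}+2\beta d$.

*Proof.* On the completed space, let $\xi=\sqrt Q-\sqrt P$, so $\|\xi\|_2^2\le2d$. Then $Qf-Pf=\sum(2\sqrt P\,\xi+\xi^2)(f-Pf)$. Apply Cauchy–Schwarz to the first term and $|f-Pf|\le\beta$ to the second. ∎

## B Proofs for Lower Bounds

In the instances below, a randomized policy is a mixture of finitely many deterministic choices. CVaR is convex in the return law, including at $\tau=0$. Sampling the choice before the episode therefore preserves the observations and does not increase expected regret, so we assume the learner does this.

All trees are complete binary trees with deterministic transitions. Extra actions at internal nodes duplicate the first action. Unspecified rewards are zero. Terminal and unused states lead to an absorbing state.

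### B.1 Proof of Theorem 3.1

**Construction:** Take the largest $g$ with $2^{g+1}+2\le S$, and a tree with $2^g$ leaves. Its leaf–action pairs are the *arms*, and their number $N$ lies in $[SA/8,SA]$. An arm moves to a bad terminal state with some probability $x$, and otherwise to a good one. These states pay $\mathrm{Unif}[0,\Delta]$ and $\mathrm{Unif}[\Delta,2\Delta]$ respectively. This takes $g+2\le H$ steps.

Let $\kappa=N/(8K)$. Ordinary arms have $x=q$ and a special arm has $x=q'$, where
$$(q,q')=\begin{cases}(\kappa,\ 0)&\text{if }\tau\le\kappa,\\ (\tau/2,\ \tau/2-\sqrt{\tau\kappa}/4)&\text{if }\tau>\kappa,\end{cases}\qquad\Delta=\frac{\omega(q)}4 .$$

**Profile:** Either $x=0$ or $q/2\le x\le q\le1/2$. If $x=0$, then $F^\dagger(u)-F^\dagger(0)=\Delta u\le\omega(u)$ on $[0,1]$. Otherwise $2\Delta\le\omega(x)$. Then $F^\dagger(u)=\Delta u/x\le\omega(u)$ for $u\le x$, and $F^\dagger(u)\le2\Delta\le\omega(u)$ for $x\le u\le1$. When $\omega=\omega_p$, the nonzero densities are $x/\Delta\ge2p$ and $(1-x)/\Delta\ge2$, so (D2) holds.

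**Gap:** If $\tau\le\kappa$, an ordinary arm has CVaR at most $\Delta/2$, and the special arm has CVaR at least $\Delta$.

If $\tau>\kappa$, the $\tau$-quantile $b$ of an ordinary arm is at least $\Delta$. For $U\sim\mathrm{Unif}[0,\Delta]$, we have $(b-U)^+-(b-U-\Delta)^+\ge\Delta-U$. Evaluating (1) at this $b$ shows that the special arm is better by at least $(q-q')\Delta/(2\tau)$.

In both cases the gap is at least $\frac1{64}\omega(t)\sqrt{\kappa/t}$, where $t=\max\{\tau,\kappa\}$. Since $\kappa\ge SA/(64K)$ and $\tau_K/64\le t\le\tau_K$, the gap is at least $c\Phi/K$.

**Information:** Let $\mathbb P_0$ be the law of the interaction when all arms are ordinary, and $\mathbb P_i$ its law when arm $i$ is special. Let $T_i$ count the plays of arm $i$, and choose $i$ with $\mathbb E_0T_i\le K/N$.

If $\tau\le\kappa$, couple the two runs until arm $i$ first reaches the bad state. This gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\kappa K/N=1/8$. If $\tau>\kappa$, then
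$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac KN\cdot\frac{(q-q')^2}{q'(1-q')}\le\frac KN\cdot\frac\kappa2=\frac1{16},$$
and Pinsker's inequality gives $\mathrm{TV}\le1/4$. Thus $\mathbb E_iT_i\le K/N+K/4\le3K/4$, and the regret under $\mathbb P_i$ is at least $K/4$ times the gap.

**Condition (D1):** If $\tau K\ge SA$, then $\tau>\kappa$. Mix both terminal reward laws with $\mathrm{Unif}[0,1]$, giving the latter weight $p$. Now (D1) holds. An ordinary arm has $\Pr(Z\le\Delta)\le q+p\Delta\le5q/4<\tau$, so still $b\ge\Delta$. The gap bound is multiplied by $1-p\ge1/2$, and the information bound is unchanged. ∎

### B.2 Proof of Theorem 3.2

**Construction:** Take the largest $g$ with $6\cdot2^g\le S$, so that $2^g>S/12\ge J$. Put $\Delta_0=1/4$ and $\Delta_{J+1}=q_{J+1}=0$. For $1\le j\le J$, put
$$q_j=(16J)^{-j},\qquad x_j=p2^{-j},\qquad\Delta_j=\frac{q_jx_j}{2p}=\tfrac12(32J)^{-j}.$$

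The episode starts in a tree with $2^g$ leaves. Its leaves are the *routes* $l=1,\dots,J+1$, and surplus leaves copy route $J+1$. Route $l$ pays $\Delta_0-\Delta_l$. With probability $1-q_l$, it then moves to a terminal state paying $\mathrm{Unif}[2\Delta_l,2\Delta_0]$. With probability $q_l$, it enters a second tree with $2^g$ leaves, shared by all routes.

The second tree has $N=2^gA\ge SA/12$ arms. They lead to terminal states $t_0,\dots,t_J$, where $t_j$ pays $\mathrm{Unif}[2\Delta_{j+1},2\Delta_j]$. In the *null instance*, each arm moves to $t_j$ with probability $x_j$ for $j\ge1$, and otherwise to $t_0$. In *instance $(j,i)$*, the mass that arm $i$ puts on $t_j,\dots,t_J$ is moved to $t_0$.

The construction uses at most $6\cdot2^g$ states and $2g+3\le H$ steps. Returns are at most $3/4$.

**Density:** A deterministic policy selects a route $l$ and an arm. Its terminal reward has density at least $2(1-q_l)\ge1$ on $[2\Delta_l,2\Delta_0]$. Each reachable $t_j$ with $j\ge l$ contributes density at least $q_lx_j/(2\Delta_j)\ge p$ on $[2\Delta_{j+1},2\Delta_j]$. These indices are consecutive and start at $l$, so the support is an interval and (D2) holds.

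**Gaps:** With an unmodified arm, route $l$ has value $\Delta_0-\Delta_l$. In the null instance it therefore has regret $\Delta_l$. In instance $(j,i)$, route $l$ with arm $i$ has value $\Delta_0-\Delta_l+2\min\{\Delta_l,\Delta_j\}$. The optimum there is $\Delta_0+\Delta_j$, and every route other than $j$ has regret at least $\Delta_j/2$.

**Each level must be tested:** Suppose the expected regret is at most $B=NJ/(17p)$ in all these instances. Let $K_j=\lceil16B/\Delta_j\rceil$, so that $K_j\le17B/\Delta_j\le K$.

Consider the fraction of the first $K_j$ episodes that use route $j$. Its mean is at most $1/16$ in the null instance and at least $7/8$ in instance $(j,i)$. The two laws of these episodes are therefore at total variation distance at least $3/4$.

The runs can be coupled until arm $i$ reaches one of $t_j,\dots,t_J$, which has probability at most $2x_j$ per play. Hence, in the null instance, every arm is played at least $3/(8x_j)$ times in expectation by episode $K_j$.

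Let $n_l$ be the expected number of uses of route $l$ over all $K$ episodes of the null instance. Counting entries to the second tree gives
$$\frac{3N}{8x_j}\le\sum_{l\le j}q_ln_l+q_{j+1}K_j,\qquad q_{j+1}K_j\le\frac{q_j}{16J}\cdot\frac{NJ}{p\Delta_j}=\frac N{8x_j}.$$
Thus $x_j\sum_{l\le j}q_ln_l\ge N/4$. Summing over $j$ and using $\sum_{j\ge l}x_j\le2x_l$,
$$\frac{NJ}4\le2\sum_{l\le J}q_lx_ln_l=4p\sum_{l\le J}\Delta_ln_l .$$
The regret in the null instance is then at least $NJ/(16p)>B$, a contradiction. Finally, $B\ge SAJ/(204p)$. ∎

## C Proofs for Hellinger-VI

### C.1 Common Steps

Draw in advance an independent sequence of next states for each pair, to be read in order. Each pair completes at most $I=\lfloor\log_2(HK+1)\rfloor$ batches. We consider only these $m=SAI\le SAL$ batches, which are independent. Let $T=2SAHK/\delta$, so $e^L=T^4$. Each of $m+1$, $H$, $|\mathcal G|$ and $n+1$, for any batch size $n$, is at most $T$.

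**Lemma C.1 (Optimism).** With probability at least $1-\delta/4$, in every episode $0\le\widehat V_h\le V_h^\star$ for all $h$, and
$$\mathrm{CVaR}^\star_\tau\le\widehat b-\tau^{-1}\widehat V_1(s_1,\widehat b).\tag{3}$$

*Proof.* Apply Lemma A.1(1) to every batch of every pair $(s,a)$ and to every function $V^\star_{h+1}[s,a,b]$. The total failure probability is at most $T^4e^{-2L}\le\delta/4$. Monotonicity of $\mathcal L$ and backward induction give $\widehat V_h\le V_h^\star$.

For any policy $\pi$ and any $b\in\mathcal G$, backward induction also gives $V_1^\star(s_1,b)\le\mathbb E_\pi(b-\widetilde Z)^+$. The variable $\min\{\widetilde Z,1\}$ dominates $Z$, and its $\tau$-quantile lies in $\mathcal G$. By (1),
$$\mathrm{CVaR}_\tau(\pi)\le\max_{b\in\mathcal G}\{b-\tau^{-1}V_1^\star(s_1,b)\}.$$
This proves (3). ∎

Each proof below chooses radii $d_k(s,a)\ge0$ that are determined by the true MDP and the episodes before $k$. Define
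$$\varepsilon_k=\mathbb E\Big[\min\Big\{1,\sum_hd_k(s_h,a_h)\Big\}\ \Big|\ \text{episodes before }k\Big].$$

**Lemma C.2 (Counting).** With probability at least $1-\delta/4$, the following holds for any nonnegative numbers $c_1,\dots,c_m$. Suppose $d_k(s,a)\le c_i/n_i$ whenever the current batch of $(s,a)$ is batch $i$, of size $n_i$. Then
$$\sum_k\varepsilon_k\le2m+4\sum_ic_i+2L.$$

*Proof.* Let $X_k\in[0,1]$ be the variable whose conditional mean is $\varepsilon_k$. At most $m$ episodes complete a batch. In the other episodes, every visited pair has a current batch, and batch $i$ serves at most $2n_i$ visits in total. Thus $\sum_kX_k\le m+2\sum_ic_i$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\varepsilon_k/2-X_k)$ is a supermartingale. So $\sum_k\varepsilon_k\le2\sum_kX_k+2\log(4/\delta)$ with the stated probability. ∎

**Reweighting an episode:** Fix $k$ and condition on the earlier episodes. Let $\mathcal F_{h-1}$ contain the history through $s_h$. Write
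$$P_h=P(s_h,a_h),\qquad d_h=d_k(s_h,a_h),\qquad\widehat f_h=\widehat V_{h+1}[s_h,a_h,b_h],\qquad Y=(\widehat b-\widetilde Z)^+ .$$
Suppose $Q_h$ is an $\mathcal F_{h-1}$-measurable sub-probability vector, supported within the support of $P_h$, such that
$$\mathsf h^2(P_h,Q_h)\le d_h,\qquad Q_h\widehat f_h\le\widehat V_h(s_h,b_h).\tag{4}$$
Put $w_h=\sqrt{Q_h(s_{h+1})/P_h(s_{h+1})}$, $W=\prod_hw_h$ and $\mathbb Q(E)=\mathbb E[W^2\mathbf 1_E]$. The measure $\mathbb Q$ has mass at most one. Rewards and next states are conditionally independent, so
$$\mathbb E[w_h^2\widehat V_{h+1}(s_{h+1},b_{h+1})\mid\mathcal F_{h-1}]=Q_h\widehat f_h.$$
Iterating this identity with (4), and applying Lemma A.2, gives
$$\mathbb E[W^2Y]\le\widehat V_1(s_1,\widehat b),\qquad\sqrt{\Pr(E)}\le\sqrt{\mathbb Q(E)}+\sqrt{8\varepsilon_k}\quad\text{for all }E.\tag{5}$$

### C.2 Proof of Theorem 4.1

**Comparing empirical and true backups:** A *schedule* is a list of length $m$ in which each pair appears $I$ times. It specifies an order in which batches are completed, and there are at most $(SA)^m$ schedules.

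Fix a schedule. Each of its $m+1$ prefixes determines the current batches, and so determines $\widehat V$ as a function of the samples. Consider a batch $i$ of pair $(s,a)$, with size $n_i$ and empirical distribution $\widehat P_i$. Let $\Lambda_i$ be the least integer $j\ge1$ such that
$$\mathcal L_{L/n_i}(\widehat P_i,f)\ge\mathcal L_{4jL/n_i}(P(s,a),f)\tag{6}$$
for all $f=\widehat V_{h+1}[s,a,b]$, over all $h$, all $b$ and all prefixes. At the absorbing state $\widehat P_i=P(s,a)$, so $\Lambda_i=1$.

At any other state, acyclicity implies that these functions, restricted to the support of $P(s,a)$, depend only on batches of later states. Reveal the batches from the last state to the first. Then $\Lambda_i$ is determined once batch $i$ is revealed, and Lemma A.1(2) gives, for $j\ge1$,
$$\Pr(\Lambda_i>j\mid\text{previously revealed batches})\le T^3e^{-2jL}\le e^{-jL}.$$

If $\sum_i\Lambda_i\ge2m$, there are integers $j_i\ge0$ with sum $m$ such that $\Lambda_i>j_i$ for all $i$. There are at most $4^m$ such vectors, and each has probability at most $e^{-mL}$. A union bound shows that $\sum_i\Lambda_i<2m$ for every schedule, except with probability $(4SAe^{-L})^m\le\delta/4$.

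**Choosing the radii:** In episode $k$, set $d_k(s,a)=4jL/n_i$, where $i$ is the current batch and $j\ge1$ is the least integer for which (6) holds for that episode's functions. Set $d_k(s,a)=1$ if there is no current batch. These radii are determined before the episode.

The actual completion order is a prefix of some schedule, and $j\le\Lambda_i$ for that schedule. Lemma C.2 with $c_i=4\Lambda_iL$ gives
$$\sum_k\varepsilon_k\le36mL\le36SAL^2.\tag{7}$$
Let $Q_h$ attain $\mathcal L_{d_h}(P_h,\widehat f_h)$. By (6), condition (4) holds, and therefore so does (5).

**Comparing quantiles:** Let $Z'$ have the law of $\min\{\widetilde Z,1\}$ under $\mathbb Q$, with the missing mass placed at $1$. Then $\mathbb E(\widehat b-Z')^+=\mathbb E[W^2Y]$. By (3), (5) and (1),
$$\mathrm{CVaR}^\star_\tau\le\mathrm{CVaR}_\tau(Z').$$

Put $\theta_k=2\sqrt{8\tau\varepsilon_k}+8\varepsilon_k$. Fix $0<u\le\tau$, and let $z=F^\dagger_{\pi^k}(u+\theta_k)+1/K$. If $u+\theta_k\le1$, then
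$$\Pr(\widetilde Z\le z)\ge u+\theta_k\ge(\sqrt u+\sqrt{8\varepsilon_k})^2.$$
By (5), $\mathbb Q(\widetilde Z\le z)\ge u$, so the $u$-quantile of $Z'$ is at most $z$. If $u+\theta_k>1$, the same holds because $z>1$. Integrating over $u$ gives
$$\mathrm{CVaR}_\tau(Z')\le\mathrm{CVaR}_{\tau,\theta_k}(\pi^k)+1/K.$$
The bound on $\sum_k\theta_k$ follows from (7) and Cauchy–Schwarz. ∎

### C.3 Proof of Theorem 4.3

**The good event:** In addition to Lemmas C.1 and C.2, we require that every batch, of size $n$ and belonging to a pair $(s,a)$ with $P=P(s,a)$, satisfies
$$\mathsf h^2(\widehat P,P)\le SL/n,\qquad\mathcal L_{L/n}(\widehat P,f)\ge\mathcal L_{4L/n}(P,f)\quad\text{for all }f=V^\star_{h+1}[s,a,b].\tag{8}$$
There are at most $(n+1)^S$ possible empirical distributions $P'$, and each has probability at most $e^{-n\mathrm{KL}(P'\|P)}$. So the first condition fails for a given batch with probability at most $T^Se^{-2SL}$. Lemma A.1(2) handles the second condition. The total failure probability is at most $T^{-6}+T^{-5}\le\delta/4$.

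Set $d_k(s,a)=4SL/n(s,a)$, or $2$ if there is no current batch. Lemma C.2 gives
$$\sum_k\varepsilon_k\le20S^2AL^2.\tag{9}$$
Fix an episode and write $\varepsilon=\varepsilon_k$. Let $Q_h$ be the minimizer in the algorithm's own backup at $(s_h,b_h,a_h)$, or zero if there is no current batch. By (8) and the triangle inequality, (4) holds, with equality in its second part. Hence (5) holds, with $\mathbb E[W^2Y]=\widehat V_1(s_1,\widehat b)$.

**The shortfall has a small range:** The action $a_h$ and the vector $Q_h$ are feasible in the backup for every budget at state $s_h$. Tracking another initial budget $b'\in\mathcal G$ along the same trajectory therefore gives
$$\widehat V_1(s_1,b')\le\mathbb E[W^2(b'-\widetilde Z)^+].$$
If $\widehat b>0$, take $b'=\widehat b-\eta$. Since $\widetilde Z$ is a multiple of $\eta$ and $\widehat b$ is a maximizer,
$$\eta\,\mathbb Q(\widetilde Z<\widehat b)\le\widehat V_1(s_1,\widehat b)-\widehat V_1(s_1,b')\le\tau\eta .$$
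Thus $\mathbb Q(\widetilde Z<\widehat b)\le\tau$, which is also true when $\widehat b=0$. By (5),
$$\Pr(\widetilde Z<\widehat b)\le2\tau+16\varepsilon<q,\qquad\text{where }q=3\tau+16\varepsilon.$$
It follows that $F^\dagger_{\pi^k}(q)\ge\widehat b-1/K$. The profile now gives $\widehat b-F^\dagger_{\pi^k}(0)\le\beta$, where $\beta=\omega(q)+1/K$. Using (3) for the last claim, we obtain
$$0\le Y\le\beta\ \text{ a.s.},\qquad\mathbb EY^2\le\beta^2q,\qquad\mathrm{CVaR}^\star_\tau-\mathrm{CVaR}_\tau(\pi^k)\le\beta.\tag{10}$$

**One-step errors:** Put $X_h=V_h^\star(s_h,b_h)$ and $G_h=X_h-\widehat V_h(s_h,b_h)$. The process $X_h$ is a submartingale ending at $Y$, so $0\le G_h\le X_h\le\beta$. Consequently $f_h=V^\star_{h+1}[s_h,a_h,b_h]$ and $g_h=f_h-\widehat f_h$ take values in $[0,\beta]$ on the support of $P_h$.

Let $\sigma$ be the first $h$ with $\sum_{t\le h}d_t>1$, or $H+1$ if there is none. The event $\{h<\sigma\}$ belongs to $\mathcal F_{h-1}$. Moreover, $\Pr(\sigma\le H)\le\varepsilon$ and $\mathbb E\sum_{h<\sigma}d_h\le\varepsilon$.

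For $h<\sigma$, the conditional drift of $\widehat V_h(s_h,b_h)$ is
$$e_h=(P_h-Q_h)\widehat f_h=(P_h-Q_h)f_h+(Q_h-P_h)g_h .$$
By (8), $Q_hf_h\ge\mathcal L_{d_h/S}(P_h,f_h)$. Apply Lemma A.3 to the minimizer on the right, and again to $Q_h$ and $g_h$. This gives
$$e_h^+\le\sqrt{8d_h\operatorname{Var}_{P_h}(f_h)/S}+\sqrt{8d_h\operatorname{Var}_{P_h}(g_h)}+4\beta d_h .\tag{11}$$

**Total variance:** Let $\mathcal E=\mathbb E\sum_{h<\sigma}e_h^+$. Averaging over the reward can only reduce a variance. Also $\mathbb E[X_{h+1}\mid\mathcal F_{h-1}]\ge X_h$ and $\mathbb E[G_{h+1}\mid\mathcal F_{h-1}]\ge G_h-e_h$. Therefore
$$\operatorname{Var}_{P_h}f_h\le\mathbb E[X_{h+1}^2\mid\mathcal F_{h-1}]-X_h^2,\qquad\operatorname{Var}_{P_h}g_h\le\mathbb E[G_{h+1}^2\mid\mathcal F_{h-1}]-G_h^2+2\beta e_h^+ .$$
Telescoping, with (10) and $G_{H+1}=0$, gives
$$\mathbb E\sum_{h<\sigma}\operatorname{Var}_{P_h}f_h\le\beta^2q,\qquad\mathbb E\sum_{h<\sigma}\operatorname{Var}_{P_h}g_h\le\beta^2\varepsilon+2\beta\mathcal E .$$
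Summing (11) and applying Cauchy–Schwarz,
$$\mathcal E\le\beta\sqrt{8q\varepsilon/S}+\sqrt{8\varepsilon(\beta^2\varepsilon+2\beta\mathcal E)}+4\beta\varepsilon\le\beta\sqrt{8q\varepsilon/S}+15\beta\varepsilon+\mathcal E/2 .$$
Hence $\mathcal E\le\beta(6\sqrt{q\varepsilon/S}+30\varepsilon)$.

Stopping at $\sigma$ gives $\mathbb EY-\widehat V_1(s_1,\widehat b)\le\mathcal E+\beta\varepsilon$. By (1), $\mathrm{CVaR}_\tau(\pi^k)\ge\widehat b-\mathbb EY/\tau-1/K$. Combining these with (3),
$$\mathrm{CVaR}^\star_\tau-\mathrm{CVaR}_\tau(\pi^k)\le\frac1K+\frac\beta\tau\Big(6\sqrt{q\varepsilon/S}+31\varepsilon\Big).\tag{12}$$

**Summing over episodes:** If $\varepsilon\le\tau$, then $q\le19\tau$ and $\beta\le19\omega(\tau)+1/K$, and we use (12). If $\varepsilon>\tau$, then $\beta\le19\varepsilon\,\omega(\tau)/\tau+1/K$, and we use (10). In both cases,
$$\mathrm{CVaR}^\star_\tau-\mathrm{CVaR}_\tau(\pi^k)\le\frac{59}K+19\,\frac{\omega(\tau)}\tau\Big(27\sqrt{\tau\varepsilon_k/S}+31\varepsilon_k\Big).$$
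Sum over $k$, and apply Cauchy–Schwarz and (9). The additive constant is absorbed because $\omega(\tau)/\tau\ge1$. ∎
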